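# Sharp complexity bounds for a regularized Newton method with a large $L^1$ regularization term

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of the $L^1$ term in the generalized regularized Newton method of Yamakawa and Yamashita. The term is meant to produce sparse steps, but the existing theory keeps its weight below the root mean square of the gradient entries. We allow weights up to any fixed fraction of the largest entry. The global $\mathcal O(k^{-2})$ rate persists, and its dependence on the dimension $n$ is governed by how the weight is updated. With cubic regularization, the iteration count is multiplied by $n^{3/4}$ if the weight follows the current gradient. The factor is $n^{1/2}$ if the weight follows the smallest gradient so far, and $n^{1/4}$ if that weight is also rounded down to a dyadic grid. With the elastic net, the factors are $n$, $n^{3/4}$, and $n^{1/2}$. All these orders are exact. A change in the other regularization parameter gives $n^{1/4}$ for every order of regularization, which is optimal for weights of this size.

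## 1 Introduction

The problem studied in this paper is
$$
\mathop{\rm minimize}_{x\in\mathbb R^n}\quad f(x), \tag{1}
$$
where $f$ is a convex function of class $C^2$.

Regularized Newton methods (RNMs) solve (1) by adding a penalty on the step to the quadratic model of $f$. For Lipschitz continuous Hessians, Nesterov and Polyak [1] proved the global rate $\mathcal O(k^{-2})$ with a cubic penalty. Mishchenko [2] and Doikov and Nesterov [3] obtained it with a quadratic penalty. Universal and accelerated variants have followed [4, 5].

Yamakawa and Yamashita [6] introduced a generalized RNM (GRNM). With $g_k:=\nabla f(x_k)$, $H_k:=\nabla^2f(x_k)$, and $p\in(1,3]$, its step $d_k$ solves
$$
\mathop{\rm minimize}_{d\in\mathbb R^n}\quad \langle g_k,d\rangle+\frac12\langle H_kd,d\rangle+\frac{\mu_k}{p}\|d\|^p+\rho_k\|d\|_1. \tag{2}
$$
The $L^1$ term was motivated by the good performance of sparse steps in a Levenberg–Marquardt method [7]. The rate $\mathcal O(k^{-2})$ is proved in [6] for certain weights satisfying $\rho_k\le q\|g_k\|/\sqrt n$, under conditions that force $q<1/3$.

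However, (2) has a nonzero solution whenever $\rho_k<\|g_k\|_\infty$, and the gap between these two thresholds matters for sparsity. If $H_k$ is diagonal, the step changes exactly those coordinates whose gradient entries exceed $\rho_k$ in modulus. The weights of [6] therefore never suppress an entry of root-mean-square size, whereas $\rho_k=q\|g_k\|_\infty$ keeps only the dominant entries. We ask how many iterations such large weights cost, and how they should be chosen.

To our knowledge, existing results do not answer this question. The bound for cubic Newton steps on random coordinate subspaces [8] contains a term of order $k^{-1}$. Zozoulenko et al. [9] prove the rate $\mathcal O(k^{-2})$ for restricted steps whose residual is a fraction of the gradient in the Euclidean norm. For large weights, the residual caused by the $L^1$ term need not be this small. Greedy coordinate descent is analyzed by measuring distances in the $L^1$ norm [10], and that idea gives only the weakest of our three bounds. A fixed norm penalty on the step is known as dry friction [11]. Halving the weight of such a penalty goes back to Tadmor, Nezzar, and Vese [12].

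This paper contributes

- **(i)** upper bounds for arbitrary, nonincreasing, and piecewise constant weights, in which the $L^1$ diameter of the sublevel set appears to the power three, two, and one, respectively (Theorem 1);
- **(ii)** a choice of $\mu_k$ that removes a further loss occurring for $p<3$ (Theorem 2);
- **(iii)** lower bounds that match (i) and (ii) up to constants depending only on $p$ and $q$ (Theorem 3).

For example, let $\mu_k=c^{(p-1)/2}\|g_k\|^{(3-p)/2}$ as in [6], let $q\in(0,1)$, and let $D$ bound the Euclidean diameter of the initial sublevel set. For small $\varepsilon$, the worst-case number of iterations needed to reach accuracy $\varepsilon$ has the order of $\sqrt{cD^3/\varepsilon}$ times the following factor.

| Weight $\rho_k$ | $p=3$ | $p=2$ |
|---|---|---|
| $q\Vert g_k\Vert_\infty$ | $n^{3/4}$ | $n$ |
| $q\min_{i\le k}\Vert g_i\Vert_\infty$ | $n^{1/2}$ | $n^{3/4}$ |
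| the previous weight, rounded down dyadically | $n^{1/4}$ | $n^{1/2}$ |

Section 2 proves a counting principle, and Section 3 specifies the method and the weights. Sections 4 and 5 contain the upper and lower bounds, respectively. Section 6 concludes the paper, and the appendices verify two examples.

We write $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ for the Euclidean, $L^1$, and maximum norms. The norm $\|w\|_{(s)}$ is the Euclidean norm of the $s$ entries of $w$ that are largest in modulus. We set $t_+:=\max\{t,0\}$ and $\log_+t:=(\log_2t)_+$. The soft-thresholded vector $S_\rho(w)$ has entries ${\rm sign}(w_i)(|w_i|-\rho)_+$, so $\|S_\rho(w)\|$ is the distance from $w$ to the cube $[-\rho,\rho]^n$. The vector of $m$ ones is $\mathbf 1_m$. The letter $C$ denotes positive constants that depend only on $p$ and $q$ and may change from line to line.

## 2 Preliminaries

All iteration counts in Section 4 come from the following proposition.

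**Proposition 1.** *Let $\{u_k\}$ and $\{w_k\}$ be nonnegative sequences indexed by an interval $I$ of nonnegative integers. Let $J\subset I$, $\theta\in(0,1)$, and $B,K,t>0$. Suppose that*

- *(i) $u_{k+1}^{3/2}\le\theta u_k^{3/2}+Bw_k$ whenever $k,k+1\in I$;*
- *(ii) $u_k^{3/2}+B\sum_{i=k}^{l-1}w_i\le Ku_k$ for all $k\le l$ in $J$;*
- *(iii) $u_k\ge t$ for all $k\in J$.*

*Then $|J|\le 7K/((1-\theta)\sqrt t)$.*

*Proof.* Summing (i) and using (ii), we obtain
$$
(1-\theta)\sum_{i=k}^lu_i^{3/2}\le Ku_k\qquad\text{for all }k\le l\text{ in }J. \tag{3}
$$
For $m\ge0$, let $J_m:=\{k\in J;\ 2^mt\le u_k<2^{m+1}t\}$. If $J_m$ is nonempty, apply (3) with $k=\min J_m$ and arbitrary $l\in J_m$. This gives $(1-\theta)|J_m|(2^mt)^{3/2}\le 2^{m+1}Kt$. By (iii), the sets $J_m$ cover $J$. The assertion follows from $2\sum_{m\ge0}2^{-m/2}<7$. ∎

## 3 The GRNM with large $L^1$ weights

Fix $p\in(1,3]$, $q\in(0,1)$, and $s\in\{1,\dots,n\}$. We use the notation
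$$
\kappa:=\frac ns,\qquad \beta:=\frac{3-p}{2(p-1)},\qquad r_k:=\sqrt s\,\rho_k,
$$
$$
\gamma_k:=\|g_k\|_{(s)},\qquad \underline\gamma_k:=\min_{i\le k}\gamma_i,\qquad \sigma_k:=\|S_{\rho_k}(g_k)\|.
$$

**Algorithm 1 (GRNM [6]).**

1. Take $x_0\in\mathbb R^n$, and let $k:=0$.
2. If $g_k=0$, stop.
3. Select $\rho_k$ and $\mu_k$, and compute the solution $d_k$ of (2).
4. Let $x_{k+1}:=x_k+d_k$, increase $k$ by one, and return to Step 2.

Statements about iteration $k$ always refer to an index at which the algorithm has not stopped. Our assumptions are the following.

**(A1)** There is $L>0$ such that, for all $x,d\in\mathbb R^n$,
$$
\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|\le L\|d\|^2,
$$
$$
\Big|f(x+d)-f(x)-\langle\nabla f(x),d\rangle-\tfrac12\langle\nabla^2f(x)d,d\rangle\Big|\le\tfrac L3\|d\|^3.
$$

**(A2)** For a constant $c\ge L$ and all $k$,
$$
0\le r_k\le q\gamma_k,\qquad \mu_k=c^{\frac{p-1}2}\nu_k^{\frac{3-p}2}\quad\text{with }\nu_k\ge\sigma_k.
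$$

**(A3)** The set $\mathcal L:=\{x;\ f(x)\le f(x_0)\}$ has Euclidean diameter at most $D$.

Assumption (A1) holds if $\nabla^2f$ is $2L$-Lipschitz. The parameters of [6] correspond to $s=n$ and $\nu_k=\|g_k\|$. The choice $s=1$ permits $\rho_k=q\|g_k\|_\infty$.

Among the weights allowed by (A2), we distinguish three nested classes.

- **(W1)** For every $k$, either $r_{k+1}=r_k$ or $r_{k+1}\le r_k/2$.
- **(W2)** The sequence $\{r_k\}$ is nonincreasing.
- **(W3)** There is no further restriction.

The class (W$j$) contains the following rule (R$j$).

- **(R1)** $r_k$ is the largest of the numbers $2^{-i}q\gamma_0$, $i=0,1,\dots$, that does not exceed $q\underline\gamma_k$.
- **(R2)** $r_k:=q\underline\gamma_k$.
- **(R3)** $r_k:=q\gamma_k$.

All three rules satisfy $r_k>q\underline\gamma_k/2$.

By the triangle inequality and (A2),
$$
\sigma_k\ge\gamma_k-r_k\ge(1-q)\gamma_k>0. \tag{4}
$$
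Hence $\rho_k<\|g_k\|_\infty$. As in [6, Lemma 1], the strictly convex and coercive problem (2) then has a unique solution $d_k\ne0$, and
$$
g_k+H_kd_k+\mu_k\|d_k\|^{p-2}d_k+\rho_k\eta_k=0 \tag{5}
$$
for some $\eta_k$ with $\|\eta_k\|_\infty\le1$ and $\langle\eta_k,d_k\rangle=\|d_k\|_1$. We define
$$
a_k:=\mu_k\|d_k\|^{p-1},\qquad w_k:=a_k\|d_k\|.
$$
The next lemma refines [6, Lemma 2] by keeping the contribution of the $L^1$ term separate.

**Lemma 1.** *Under (A1) and (A2), the following hold:*

- *(a) $a_k\le\sigma_k$ and $\|d_k\|=(a_k/c)^{1/2}(a_k/\nu_k)^\beta$;*
- *(b) $f(x_k)-f(x_{k+1})\ge\rho_k\|d_k\|_1+\frac23w_k$;*
- *(c) $\|g_{k+1}+\rho_k\eta_k\|\le2a_k$.*

*Proof.* The inner product of (5) with $d_k$ gives
$$
w_k+\langle H_kd_k,d_k\rangle=-\langle g_k,d_k\rangle-\rho_k\|d_k\|_1\le\sigma_k\|d_k\|. \tag{6}
$$
Thus $a_k\le\sigma_k$. The formula for $\|d_k\|$ follows from the definition of $\mu_k$ and $1/(p-1)=\beta+1/2$. Since $a_k\le\nu_k$, it implies $L\|d_k\|^2\le a_k$. By (A1) and the equality in (6),
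$$
f(x_{k+1})-f(x_k)\le-\rho_k\|d_k\|_1-w_k+\tfrac L3\|d_k\|^3,
$$
which proves (b). Finally, (5) and (A1) give $\|g_{k+1}+\rho_k\eta_k\|\le L\|d_k\|^2+a_k\le2a_k$. ∎

## 4 Global $\mathcal O(k^{-2})$ convergence of Algorithm 1

Let $f^*$ be the optimal value of (1), and let $\Delta_k:=f(x_k)-f^*$. We denote by $N(\varepsilon)$ the first index $k$ with $\Delta_k\le\varepsilon$. Let $D_1$ be the $L^1$ diameter of $\mathcal L$, and set
$$
E:=\max\{D,\ D_1/\sqrt s\}\le\sqrt\kappa\,D.
$$
By Lemma 1(b), all iterates lie in $\mathcal L$.

The key observation is that the $L^1$ distance in the convexity inequality cancels against the $L^1$ penalties paid by the later steps. The cancellation is complete while the weight stays constant.

**Lemma 2.** *Suppose that (A1)–(A3) hold and that $g_k$ is within Euclidean distance $u$ of $[-\rho,\rho]^n$.*

- *(a) We have $\Delta_k\le\sqrt s\,\rho E+uD$.*
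- *(b) If $l\ge k$, $0<\rho'\le\rho$, and $\rho_i\ge\rho'$ for $k\le i<l$, then*
$$
\frac23\sum_{i=k}^{l-1}w_i\le uD+\frac{\rho-\rho'}{\rho'}(\Delta_k-\Delta_l).
$$

*Proof.* For $y\in\mathcal L$, convexity gives
$$
f(x_k)-f(y)\le\langle g_k,x_k-y\rangle\le\rho\|x_k-y\|_1+uD.
$$
Taking a minimizer as $y$ proves (a). Taking $y=x_l$ and using Lemma 1(b) with the triangle inequality, we get
$$
\rho'\|x_k-x_l\|_1+\frac23\sum_{i=k}^{l-1}w_i\le\Delta_k-\Delta_l\le\rho\|x_k-x_l\|_1+uD.
$$
The left inequality also shows that $\|x_k-x_l\|_1\le(\Delta_k-\Delta_l)/\rho'$. This proves (b). ∎

Setting the $s$ largest entries of $g_k$ to zero leaves a vector with entries of modulus at most $\gamma_k/\sqrt s$. Lemma 2(a) therefore yields
$$
\Delta_k\le2E\gamma_k. \tag{7}
$$

We next connect Algorithm 1 with Proposition 1. The division into two kinds of iterations follows an idea in [2, 6].

**Lemma 3.** *Suppose that (A1)–(A3) hold with $\nu_k=\|g_k\|$. Define*
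$$
\bar c:=\kappa^\beta c,\qquad u_0:=\gamma_0,\qquad u_{k+1}:=q\gamma_k+2a_k.
$$
*Then $u_k\ge\gamma_k$ for all $k$. Moreover, there is an integer $k_0$ with $1\le k_0\le C(1+\log_+(\gamma_0/(cD^2)))$ that has the following property. If $J\subset\{k;\ k\ge k_0\}$, $t>0$, and $Q\ge D$ satisfy*
$$
u_k\ge t\quad\text{and}\quad\frac23\sum_{i=k}^{l-1}w_i\le Qu_k\qquad\text{for all }k\le l\text{ in }J,
$$
*then $|J|\le CQ\sqrt{\bar c/t}$.*

*Proof.* Lemma 1(c) gives $\gamma_{k+1}\le r_k+2a_k\le u_{k+1}$. Let $\theta:=(1+q)/2$.

If $a_k\le(1-q)\gamma_k/4$, then $u_{k+1}\le\theta u_k$.

Otherwise, $u_{k+1}\le Ca_k$ and $\nu_k\le\sqrt\kappa\,\gamma_k\le C\sqrt\kappa\,a_k$. Lemma 1(a) then gives $a_k\le C\bar c\|d_k\|^2$. Since $\|d_k\|\le D$, in this case
$$
u_{k+1}^{3/2}\le C\sqrt{\bar c}\,w_k\qquad\text{and}\qquad u_{k+1}\le C\bar cD^2.
$$

Thus condition (i) of Proposition 1 holds with $B=C\sqrt{\bar c}$. By induction, $u_k\le\max\{\theta^k\gamma_0,\ C\bar cD^2\}$. Let $k_0$ be the least positive integer with $\theta^{k_0}\gamma_0\le cD^2$. For $k\ge k_0$, we have $u_k^{3/2}\le C\sqrt{\bar c}\,Du_k$. Hence condition (ii) holds with $K=C\sqrt{\bar c}\,Q$, and Proposition 1 applies. ∎

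**Theorem 1.** *Suppose that (A1)–(A3) hold with $\nu_k=\|g_k\|$, and that the weights belong to the class (W$j$), where $j\in\{1,2,3\}$. Then, for every $\varepsilon>0$,*
$$
N(\varepsilon)\le C\sqrt{\frac{\kappa^\beta c\,E^jD^{3-j}}{\varepsilon}}+C\Big(1+\log_+\frac{\gamma_0}{cD^2}\Big).
$$
*In particular, the first term is at most $C\kappa^{\beta/2+j/4}\sqrt{cD^3/\varepsilon}$.*

*Proof.* We use the notation of Lemma 3. It suffices to bound the size of $J:=\{k\ge k_0;\ \Delta_k>\varepsilon\}$. Lemma 1(b) gives $\frac23\sum_{i\ge k}w_i\le\Delta_k$.

*Case $j=3$.* By (7), $\Delta_k\le2Eu_k$. Lemma 3 with $Q=2E$ and $t=\varepsilon/(2E)$ gives $|J|\le C\sqrt{\bar cE^3/\varepsilon}$.

For the other two cases, let $J_0:=\{k\in J;\ \Delta_k\le2Du_k\}$. Lemma 3 with $Q=2D$ and $t=\varepsilon/(2D)$ gives $|J_0|\le C\sqrt{\bar cD^3/\varepsilon}$.

By Lemma 1(c), $g_k$ is within distance $u_k$ of $[-\rho_{k-1},\rho_{k-1}]^n$. Lemma 2(a) thus gives $\Delta_k\le Er_{k-1}+Du_k$, and so
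$$
\varepsilon<\Delta_k<2Er_{k-1}\qquad\text{for }k\in J\setminus J_0. \tag{8}
$$
Consequently, $J\setminus J_0$ is covered by the sets
$$
J(t):=\{k\in J\setminus J_0;\ t\le r_{k-1}<2t\},\qquad t=\frac{2^i\varepsilon}{2E},\quad i=0,1,\dots. \tag{9}
$$
For $k\le l$ in $J(t)$, we have $u_k\ge r_{k-1}\ge t$. Since the weights are nonincreasing, Lemma 2(b) gives
$$
\frac23\sum_{i=k}^{l-1}w_i\le Du_k+\frac{(r_{k-1}-r_{l-1})(\Delta_k-\Delta_l)}{t}. \tag{10}
$$

*Case $j=1$.* The weights take at most one value in $[t,2t)$, so the last term of (10) vanishes. Lemma 3 gives $|J(t)|\le CD\sqrt{\bar c/t}$. The sum over the values of $t$ in (9) is at most $C\sqrt{\bar cED^2/\varepsilon}$.

*Case $j=2$.* By (8), the points $(r_{k-1},\Delta_k)$ with $k\in J(t)$ lie in $[t,2t)\times[0,4Et)$. Divide this rectangle into $m\times m$ equal half-open cells, where $m:=\lceil\sqrt{E/D}\,\rceil$. Both coordinates are nonincreasing in $k$, so the points occupy at most $2m-1$ cells.

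If $k$ and $l$ belong to the same cell, the last term of (10) is at most $4Et/m^2\le4Du_k$. By Lemma 3 with $Q=5D$, each cell contains at most $CD\sqrt{\bar c/t}$ indices. Hence $|J(t)|\le C\sqrt{\bar cED/t}$, and the sum over $t$ is at most $C\sqrt{\bar cE^2D/\varepsilon}$. ∎

**Remark 1.** For $s=n$, we have $\kappa=1$ and $E=D$. Theorem 1 then extends the dimension-free rate of [6] to every $q<1$. This range cannot be enlarged: if $\rho_0=\|g_0\|/\sqrt n$ and all entries of $g_0$ have the same modulus, then $d_0=0$.

The factor $\kappa^\beta$ arises because $\nu_k=\|g_k\|$ counts gradient entries that the $L^1$ term suppresses. Using the thresholded gradient removes it.

**Theorem 2.** *Suppose that (A1)–(A3) hold with $\nu_k=\sigma_k$ and rule (R1). Let $\Lambda:=\lceil\log_+(2\sqrt\kappa\,\gamma_0/(cD^2))\rceil$. For every $t>0$, at most $CD\sqrt{c/t}+\Lambda^2$ indices $k$ satisfy $\underline\gamma_k>t$. Consequently,*
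$$
N(\varepsilon)\le C\sqrt{\frac{cED^2}{\varepsilon}}+\Lambda^2\le C\kappa^{1/4}\sqrt{\frac{cD^3}{\varepsilon}}+\Lambda^2.
$$

*Proof.* Fix $r=2^{-i}q\gamma_0$, and suppose that the interval $I:=\{k;\ r_k=r\}$ is nonempty. By (4) and Lemma 2(b) with $\rho'=\rho=\rho_k$,
$$
\sigma_k\ge(1-q)r,\qquad\frac23\sum_{m=k}^{l-1}w_m\le D\sigma_k\qquad\text{for all }k\le l\text{ in }I.
$$

Let $k,k+1\in I$. Lemma 1(c) gives $\sigma_{k+1}\le2a_k$. If $a_k\le\sigma_k/4$, then $\sigma_{k+1}\le\sigma_k/2$. Otherwise, Lemma 1(a) gives $a_k\le Cc\|d_k\|^2$, whence
$$
\sigma_{k+1}^{3/2}\le C\sqrt c\,w_k\qquad\text{and}\qquad\sigma_{k+1}\le CcD^2.
$$

At the first index of $I$, we have $\gamma_k=\underline\gamma_k<2r/q$, and so $\sigma_k\le\sqrt\kappa\,\gamma_k\le2^{\Lambda-i}cD^2$. Therefore $\sigma_k\le CcD^2$ on $I$, except possibly at its first $(\Lambda-i)_+$ indices. Apply Proposition 1 to the remaining indices, with $u_k=\sigma_k$, $\theta=1/2$, $B=C\sqrt c$, and $K=C\sqrt c\,D$. We obtain
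$$
|I|\le CD\sqrt{c/r}+(\Lambda-i)_+.
$$

If $\underline\gamma_k>t$, then $r_k>qt/2$. Summing over the values $r>qt/2$ proves the first assertion. The second follows with $t=\varepsilon/(2E)$, because (7) and the monotonicity of $\Delta_k$ give $\Delta_k\le2E\underline\gamma_k$. ∎

**Remark 2.** For $s=1$, Theorem 2 produces an iterate with $\|g_k\|_\infty\le t$ within $CD\sqrt{c/t}+\Lambda^2$ iterations. The dimension enters this bound only through the logarithm $\Lambda$.

## 5 Lower complexity bounds for Algorithm 1

This section shows that the powers of $\kappa$ in Theorems 1 and 2 are exact.

**Theorem 3.** *Let $1\le s\le n$, $c\ge L>0$, and $D>0$. For each case below and every sufficiently small $\varepsilon>0$, there is a convex function satisfying (A1) and (A3), with $x_0=0$ and $\gamma_0\le cD^2$, on which the stated bound holds.*

- *(a) For $j\in\{1,2,3\}$, rule (R$j$) with $\nu_k=\|g_k\|$ has*
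$$
N(\varepsilon)\ge C^{-1}\kappa^{\beta/2+j/4}\sqrt{cD^3/\varepsilon}.
$$
- *(b) Every choice of parameters satisfying (A2) and $r_k\ge q\underline\gamma_k/2$ has*
$$
N(\varepsilon)\ge C^{-1}\kappa^{1/4}\sqrt{cD^3/\varepsilon}.
$$
*If also $\nu_k=\|g_k\|$, the factor $\kappa^{1/4}$ can be replaced by $\kappa^{\beta/2+1/4}$.*

Our functions are smoothed maxima of affine functions, a standard tool for lower bounds [13]. We choose the affine pieces so that two coordinates of the iterates travel around a loop many times.

Until the proof of Theorem 3, we take $s=1$. In Lemmas 4 and 5, the constants in $\mathcal O(\cdot)$ may depend on all data except $\varepsilon$.

Let $\Phi$ be a maximum of finitely many affine functions with gradients $-G_i$. Suppose that a unit vector $e$ and a number $A>0$ satisfy
$$
\langle G_i,e\rangle\ge A\qquad\text{for all }i. \tag{11}
$$
Let $\Phi_\delta$ be the convolution of $\Phi$ with a standard nonnegative mollifier of radius $\delta$. Define
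$$
f(x):=ch^2\Phi_\delta(x)+\lambda\Big(\|x\|-\frac D3\Big)_+^3,\qquad h:=\sqrt{\frac{7\varepsilon}{cAD}},\qquad\delta:=\sqrt h. \tag{12}
$$
Here $\lambda>0$ is fixed so that the last term of $f$ has an $L$-Lipschitz Hessian.

**Lemma 4.** *For small $\varepsilon$, the function (12) is convex and satisfies (A1), (A3) with $x_0=0$, and $\|g_0\|\le cD^2$. Moreover, $f(x)-f^*>\varepsilon$ whenever $\|x\|\le D/6$.*

*Proof.* Both terms of $f$ are convex. Since $\Phi$ is Lipschitz continuous, the first three derivatives of $\Phi_\delta$ are uniformly $\mathcal O(1)$, $\mathcal O(\delta^{-1})$, and $\mathcal O(\delta^{-2})$. Thus $\|g_0\|=\mathcal O(h^2)$, and the Hessian of $ch^2\Phi_\delta$ is $\mathcal O(h)$-Lipschitz. This gives (A1).

If $f(x)\le f(0)$, then $\lambda(\|x\|-D/3)_+^3\le\mathcal O(h^2)\|x\|$. For small $h$, this forces $\|x\|\le D/2$, which gives (A3).

Finally, if $\|x\|\le D/6$, then (11) yields $f(x)-f(x+De/6)\ge ch^2AD/6>\varepsilon$. ∎

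Write $S(G):=S_{q\|G\|_\infty}(G)$. Given $M\ge2$, vectors $G_0,\dots,G_{M-1}$, and positive numbers $t_0,\dots,t_{M-1}$, define a polygonal path by
$$
z_0:=0,\qquad z_{i+1}:=z_i+t_iS(G_i).
$$
To the edge $[z_i,z_{i+1}]$ we attach an affine function $\ell_i$ with gradient $-G_i$. The constant terms are chosen so that $\ell_i(z_i)=\ell_{i-1}(z_i)$. Let $\Phi:=\max_i\ell_i$. We call these data a *track* if the following two conditions hold.

- **(T1)** $\langle G_{i-1}-G_i,S(G)\rangle>0$ for $1\le i<M$ and every $G$ on the segment $[G_{i-1},G_i]$.
- **(T2)** At each vertex $z_i$, the maximum defining $\Phi$ is attained by the functions attached to the edges meeting at $z_i$, and by no other function. Identical affine functions count as one.

For a track, set
$$
v(G):=\frac{\|S(G)\|^{\beta+1/2}}{\|G\|^\beta},\qquad\Theta:=\sum_{i=0}^{M-1}\frac{\|z_{i+1}-z_i\|}{v(G_i)},\qquad Z:=\max_i\|z_i\|.
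$$

**Lemma 5.** *Consider a track satisfying (11). Scale all $t_i$ by a common factor so that $Z=D/9$, which leaves $\Theta/Z$ unchanged. For small $\varepsilon$, Algorithm 1 applied to (12) with $x_0=0$, $\nu_k=\|g_k\|$, and rule (R3) satisfies*
$$
N(\varepsilon)\ge\frac{\Theta\sqrt A}{24Z}\sqrt{\frac{cD^3}{\varepsilon}}.
$$
*The same holds for (R2) if $\|G\|_\infty$ is nonincreasing as $G$ moves from $G_{i-1}$ to $G_i$, for every $i$.*

*Proof.* We first describe one step. Let $\|x\|<D/3$ and $G:=-\nabla\Phi_\delta(x)\ne0$. Substituting $d=hy$ into (2) and dividing by $ch^3$, we see that $y$ minimizes
$$
-\langle G,y\rangle+\frac12\langle h\nabla^2\Phi_\delta(x)y,y\rangle+\frac{\|G\|^{(3-p)/2}}p\|y\|^p+q\|G\|_\infty\|y\|_1.
$$
If the Hessian term vanishes, the minimizer is $V(G):=v(G)S(G)/\|S(G)\|$. In general, the minimizer is unique and has norm at most $\|G\|^{1/2}$, by Lemma 1(a). It therefore depends continuously on $G$ and on the positive semidefinite matrix $h\nabla^2\Phi_\delta(x)=\mathcal O(\sqrt h)$. Hence
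$$
d=h\,(V(G)+o(1)) \tag{13}
$$
uniformly for $G$ in the union of the segments $[G_{i-1},G_i]$. This union is compact and excludes $0$ by (T1).

At an interior point of edge $i$, only $\ell_i$ attains the maximum. Indeed, any other maximizing function would agree with $\ell_i$ on the whole edge. By (T2), it would be $\ell_{i-1}$ or $\ell_{i+1}$, and (T1) excludes this.

Now cut the path at the midpoints of all edges except the first and the last. Each piece contains one interior vertex $z_i$. On a neighborhood of this piece that does not depend on $h$, we have $\Phi=\max\{\ell_{i-1},\ell_i\}$. Put $\zeta:=\ell_i-\ell_{i-1}$, so that $\nabla\zeta=G_{i-1}-G_i$. On a slightly smaller fixed neighborhood, and for small $h$,
$$
-\nabla\Phi_\delta(x)=G_{i-1}+\phi(\zeta(x))(G_i-G_{i-1}). \tag{14}
$$
Here $\phi$ is nondecreasing, equals $0$ below $-\delta\|\nabla\zeta\|$, and equals $1$ above $\delta\|\nabla\zeta\|$. By (T1) and (13), each step in this neighborhood has length $\mathcal O(h)$ and increases $\zeta$ by at least a fixed positive multiple of $h$.

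Suppose that an iterate is within $\mathcal O(\delta)$ of the start of the piece. The following steps equal $hV(G_{i-1})$ until the slab $|\zeta|\le\delta\|\nabla\zeta\|$ is reached, which happens within $\mathcal O(\delta)$ of $z_i$. The slab is crossed in $\mathcal O(\delta/h)$ steps, with displacement $\mathcal O(\delta)$. Afterwards the steps equal $hV(G_i)$, and an iterate comes within $\mathcal O(\delta)$ of the end of the piece.

By induction over the finitely many pieces, the iterates stay within $\mathcal O(\delta)$ of the path for at least $(\Theta-\mathcal O(\delta))/h$ iterations. During this time $\|x_k\|\le D/6$, so $\Delta_k>\varepsilon$ by Lemma 4. The bound follows from the definition of $h$, the equality $Z=D/9$, and $9\sqrt7<24$.

Finally, (14) and the increase of $\zeta$ show that $-\nabla\Phi_\delta(x_k)$ traverses each segment monotonically. Under the additional hypothesis, $\gamma_k$ is therefore nonincreasing during these iterations. Then (R2) and (R3) generate the same iterates. ∎

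We need two tracks. Both use the vectors
$$
\chi_0:=(1,1),\quad\chi_1:=(1,-1),\quad\chi_2:=(-1,-1),\quad\chi_3:=(-1,1),
$$
extended with period four.

**Example 1.** Let $m:=n-2$, $M:=\lceil m^{1/4}\rceil$, $\omega:=17M/q^2$, and $\varrho_i:=2-i/M$. For $0\le i<M$, set
$$
G_i:=\Big(\frac{\varrho_i}q\chi_i,\ \Big(\varrho_i+\frac\omega m\Big)\mathbf 1_m\Big),\qquad t_i:=\frac1{\varrho_i}.
$$

**Example 2.** Let $m:=\lfloor(n-2)/4\rfloor$, and set
$$
\alpha:=\frac{1-q}{14},\qquad X:=\frac{2(1-q)}{q^2},\qquad\xi:=\frac{26X}{\alpha m}.
$$
The vectors $G_i$ and the numbers $t_i$ have period four. The first two entries of $G_i$ are $\varrho_i\chi_i/q$. They are followed by four constant blocks of length $m$, with the values below, and then by zeros.

| $i$ | $\varrho_i$ | block 1 | block 2 | block 3 | block 4 | $t_i$ |
|---|---|---|---|---|---|---|
| 0 | $1$ | $1$ | $1-5\alpha$ | $1+\xi$ | $1$ | $1$ |
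| 1 | $1-10\alpha$ | $1-5\alpha$ | $1-b\alpha$ | $1$ | $1+\alpha$ | $\tau$ |
| 2 | $1$ | $1-5\alpha$ | $1$ | $1$ | $1+\xi$ | $1$ |
| 3 | $1-10\alpha$ | $1-b\alpha$ | $1-5\alpha$ | $1+\alpha$ | $1$ | $\tau$ |

The numbers $b\in[10,14]$ and $\tau>0$ are specified in Appendix B. We take $4\lceil\sqrt m\,\rceil$ edges and halve the first and the last value of $t_i$.

Appendices A and B prove the following for all $n$ above a threshold depending only on $q$. Both examples are tracks and satisfy (11) with $A=\sqrt m$. In Example 1, $\|G\|_\infty$ decreases along the segments. Furthermore,
$$
\frac\Theta Z\ge C^{-1}m^{\beta/2+1/4}\ \text{ in Example 1},\qquad\frac\Theta Z\ge C^{-1}m^{\beta/2+1/2}\ \text{ in Example 2}. \tag{15}
$$

*Proof of Theorem 3.* We begin with $s=1$. For (b), use (12) with
$$
\Phi(x):=-\langle G_0,x\rangle,\qquad G_0:=(1,q/2,\dots,q/2),\qquad A:=\|G_0\|\ge q\sqrt n/2.
$$
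While the iterates remain in the ball $\|x\|\le D/6$, we have $\gamma_k=ch^2$ and $\rho_k\ge qch^2/2$. Hence $\sigma_k\le ch^2$. Lemma 1(a) gives $\|d_k\|\le h$, and it gives $\|d_k\|\le hA^{-\beta}$ if $\nu_k=\|g_k\|$. By Lemma 4, $N(\varepsilon)\ge D/(6h)$ and $N(\varepsilon)\ge A^\beta D/(6h)$, respectively. This proves (b).

Statement (b) implies (a) for $j=1$. After enlarging $C$, it also implies (a) for $j=2,3$ when $n$ is below the threshold required by the examples. For larger $n$, apply Lemma 5 and (15), with Example 1 for $j=2$ and Example 2 for $j=3$.

For general $s$, let $n':=\lfloor\kappa\rfloor\ge\kappa/2$. Let $U:\mathbb R^{n'}\to\mathbb R^n$ repeat each entry $s$ times, divide by $\sqrt s$, and append zeros. Then
$$
\|Uy\|=\|y\|,\quad\|Uy\|_1=\sqrt s\,\|y\|_1,\quad\|Uy\|_{(s)}=\|y\|_\infty,\quad S_\rho(Uy)=US_{\sqrt s\rho}(y).
$$
Take the construction in dimension $n'$, and replace $\Phi_\delta(x)$ by $\Phi_\delta(U^\top x)$ in (12). The proof of Lemma 4 is unchanged, with $Ue$ in place of $e$.

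For $\|x_k\|<D/3$, the first two terms of (2) depend only on $U^\top d$. Replacing $d$ by $UU^\top d$ increases neither $\|d\|$ nor $\|d\|_1$. By uniqueness, $d_k$ lies in the range of $U$. Thus, inside this ball, the iterates are the images under $U$ of those in dimension $n'$ with $s=1$ and $L^1$ weights $r_k$. The bounds follow. ∎

**Remark 3.** In Example 2, $\Phi$ is the maximum of only four affine functions. Along the path, the weight of (R3) oscillates between two values whose ratio does not depend on $n$. At the lower value, three blocks move quickly. This lets the first two coordinates make another slow move at the higher value. Lemma 2(b) limits such repetition when the weight is constant.

## 6 Concluding remarks

For $L^1$ weights proportional to the root mean square of the $s$ largest gradient entries, the worst-case complexity of the GRNM under rule (R$j$) has the exact order
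$$
(n/s)^{\frac{3-p}{4(p-1)}+\frac j4}\sqrt{cD^3/\varepsilon}.
$$
Holding the weight constant in stages and computing $\mu_k$ from the thresholded gradient reduces the first factor to $(n/s)^{1/4}$. For the elastic net with $s=1$, these two changes improve the factor from $n$ to $n^{1/4}$ and leave the form of the subproblem unchanged.

The lower bounds concern Algorithm 1 with unit steps and a fixed constant $c$, as in [6], and the hard functions depend on $\varepsilon$. Whether the three rules remain separated under a line search or an adaptive choice of $c$ is left open.

## Appendix A

We begin with a fact used for both examples. Let $G=(1-t)G_{i-1}+tG_i$ and $\varrho=(1-t)\varrho_{i-1}+t\varrho_i$, where $t\in[0,1]$. Since $\chi_{i-1}$ and $\chi_i$ agree in one entry, the larger modulus among the first two entries of $G$ is $\varrho/q$. If the other entries lie in $[0,\varrho/q]$, then
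$$
\|G\|_\infty=\varrho/q,\qquad S(G)=S_\varrho(G). \tag{A.1}
$$

Now consider Example 1, with $m$ so large that $M\ge2$ and $\omega/m\le1/q-1$. Then (A.1) holds on every segment. In particular, $\|G\|_\infty$ decreases, and the last $m$ entries of $S(G)$ equal $\omega/m$.

Let $1\le l<M$, and let $G$ lie on any of the segments. The last $m$ entries contribute $\omega/M=17/q^2$ to $\langle G_{l-1}-G_l,S(G)\rangle$. The first two contribute at most $2(4/q)(2/q)=16/q^2$ in modulus. The inner product is therefore positive, which proves (T1).

It also follows that $\ell_l-\ell_{l-1}$ increases strictly along the entire path. This difference vanishes at $z_l$. Hence, at $z_i$,
$$
\ell_0<\dots<\ell_{i-1}=\ell_i>\ell_{i+1}>\dots>\ell_{M-1},
$$
where terms with indices outside $\{0,\dots,M-1\}$ are omitted. This proves (T2).

The first two entries of $z_{i+1}-z_i$ are $(1/q-1)\chi_i$. Thus each edge has length at least $C^{-1}$, and the first two entries of $z_i$ remain bounded. The last $m$ entries of $z_i$ have Euclidean norm at most $M\omega/\sqrt m\le68/q^2$. Hence $Z\le C$.

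We also have $\|S(G_i)\|\le C$ and $\|G_i\|\ge\sqrt m$, so $\Theta\ge C^{-1}Mm^{\beta/2}$. This proves the first inequality of (15). Condition (11) holds with $e=(0,0,\mathbf 1_m)/\sqrt m$ and $A=\sqrt m$.

## Appendix B

We verify Example 2. Here $m$ is large, and the constants in $\mathcal O(\cdot)$ depend only on $q$. We may assume $\xi\le\alpha/2$. For $b\in[10,14]$, all block entries lie in $[0,1+\alpha]$, and $1+\alpha\le(1-10\alpha)/q$. Hence (A.1) holds on every segment.

Negating the first two coordinates, exchanging blocks 1 and 2, and exchanging blocks 3 and 4 defines an isometry. It commutes with $S$ and maps $G_i$ to $G_{i+2}$.

**Condition (T1).** By this symmetry, it suffices to treat two segments. On each, the contribution of the first two coordinates to the inner product is a $C$-Lipschitz function of the segment parameter $t$.

Let $G=(1-t)G_0+tG_1$. The block values of $S(G)$ and $G_0-G_1$ are
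$$
\big(5\alpha t,\ 0,\ (1-t)\xi+10\alpha t,\ 11\alpha t\big)\qquad\text{and}\qquad\big(5\alpha,\ (b-5)\alpha,\ \xi,\ -\alpha\big).
$$
The first two coordinates contribute $X$ at $t=0$. Therefore
$$
\langle G_0-G_1,S(G)\rangle\ge X+(14m\alpha^2-C)t>0.
$$

Next let $G=tG_1+(1-t)G_2$. The block values of $G_1-G_2$ are $(0,-b\alpha,0,\alpha-\xi)$. The vector $S(G)$ vanishes on block 2, and its value on block 4 is $(1-t)\xi+11\alpha t\ge\xi+10\alpha t$. The first two coordinates contribute $-X$ at $t=0$. Therefore
$$
\langle G_1-G_2,S(G)\rangle\ge-X-Ct+\frac{m\alpha}2(\xi+10\alpha t)=12X+(5m\alpha^2-C)t>0.
$$

**Choice of $b$ and $\tau$.** Put $P_{il}:=\langle G_i-G_l,S(G_l)\rangle$. The block values of $S(G_0)$ are $(0,0,\xi,0)$, and those of $S(G_1)$ are $(5\alpha,0,10\alpha,11\alpha)$. Using $m\alpha\xi=26X$, we find
$$
\begin{aligned}
P_{10}&=-X-m\xi^2, & P_{01}&=14m\alpha^2+260X-\varrho_1^2X,\\
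P_{20}&=-2X-m\xi^2, & P_{21}&=-11m\alpha^2+286X-\varrho_1^2X,\\
P_{30}&=25X-m\xi^2, & P_{31}&=(24-5b)m\alpha^2-2\varrho_1^2X.
\end{aligned}
$$
Only $P_{31}$ depends on $b$. Define $\tau$, and then $b$, by the linear equations
$$
P_{20}+\tau(P_{01}+P_{21})=0,\qquad P_{10}+P_{30}+\tau P_{31}=0. \tag{B.1}
$$
Since $m\xi^2=\mathcal O(m^{-1})$, their solution satisfies
$$
\tau=\frac{2X}{3m\alpha^2}\big(1+\mathcal O(m^{-1})\big),\qquad b=12+\mathcal O(m^{-1}).
$$
In particular, $\tau>0$ and $b\in[10,14]$ for large $m$. The symmetry gives $P_{i+2,l+2}=P_{il}$, so (B.1) is equivalent to
$$
\sum_{l=0}^3t_lP_{il}=0\qquad\text{for every }i. \tag{B.2}
$$

**Condition (T2).** First extend the path indefinitely in both directions, without halving any edge. The functions $\ell_{i+4}$ and $\ell_i$ have the same gradient. By (B.2),
$$
\ell_{i+4}(z_{i+4})-\ell_i(z_{i+4})=\sum_{l=i}^{i+3}t_l\langle G_i-G_l,S(G_l)\rangle=0.
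$$
Thus $\ell_{i+4}=\ell_i$, and there are only four affine functions.

By (T1), $\ell_{i-1}-\ell_{i-2}$ increases strictly from zero along edge $i-1$. Likewise, $\ell_{i+1}-\ell_i$ increases strictly to zero along edge $i$. Hence
$$
\ell_{i-2}(z_i)<\ell_{i-1}(z_i)=\ell_i(z_i)>\ell_{i+1}(z_i).
$$
These inequalities at $z_i$ and $z_{i+1}$ also show that only $\ell_i$ attains the maximum at the midpoint of edge $i$. Up to a translation, the path of Example 2 is the part of this infinite path between two midpoints. This proves (T2).

**The ratio $\Theta/Z$.** Over a full period, the displacements of the first two coordinates cancel by symmetry. Every block coordinate changes by $\mathcal O(m^{-1})$, because $\xi$ and $\tau$ are $\mathcal O(m^{-1})$. The displacement per period therefore has norm $\mathcal O(m^{-1/2})$. There are $\lceil\sqrt m\,\rceil$ periods and all edges have bounded length, so $Z\le C$.

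For even $i$, edge $i$ has length at least $C^{-1}$, while $\|S(G_i)\|\le C$ and $\|G_i\|\ge\sqrt m$. Hence $\Theta\ge C^{-1}m^{1/2+\beta/2}$, which proves the second inequality of (15).

Finally, all entries in block 3 are at least one. Condition (11) therefore holds with $A=\sqrt m$ and $e$ equal to the normalized indicator vector of that block. ∎
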